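# UNIQUENESS AND NONUNIQUENESS OF OPTIMAL CURRENTS IN MAGNETOSTATIC FIELD PROBLEMS WITH SATURATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the desired field determines the optimal current in the tracking problem for quasilinear magnetostatics. We consider an isotropic ferromagnetic body with a smooth saturating material law, placed at a positive distance from the coil. For a body with $C^2$ boundary and strong desired fields close to a given direction, the answer is governed by the zeros of the magnetic induction that is optimal in a vacuum. If the closed body meets neither a zero of order at least three nor an arc of double zeros, then the optimal current is unique and satisfies a global quadratic growth condition. This covers an open and dense set of directions for every control cost. A single zero of order at least three produces desired fields with several optimal currents at every sufficiently large field strength. So does an arc of double zeros inside the body, provided the magnetization approaches a positive saturation value at the rate $1/|B|$. The last part of the paper treats weak fields and reluctivities that are minimal at zero field. For two cubes that share an edge and have an initial relative permeability above $7+4\sqrt3$, we find arbitrarily small desired fields with several optimal currents, however large the control cost is.

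**Key words.** optimal control, quasilinear curl-curl equations, magnetic saturation, global minimizers, quadratic growth, sublevel set estimates

**AMS subject classifications.** 49K20, 49K40, 35Q60, 35J62

## 1. Introduction.

The magnetization of iron is bounded. In a very strong magnet, an iron part therefore makes only a bounded contribution to the field of the coil, except that its response remains fully nonlinear where this field vanishes. We examine what this means for the design of coil currents.

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with connected boundary, and let the coil $\Omega_c$ be a Lipschitz domain with $\overline{\Omega_c}\subset\Omega$. Yousept [16] introduced the problem

$$\min\ \frac12\int_\Omega|y-y_d|^2\,dx+\frac\kappa2\int_{\Omega_c}|u|^2\,dx \tag{P}$$

subject to

$$\begin{cases}\operatorname{curl}(\nu(x,|\operatorname{curl}y|)\operatorname{curl}y)=\chi_{\Omega_c}u,\quad \operatorname{div}y=0&\text{in }\Omega,\\ y\times n=0&\text{on }\partial\Omega.\end{cases}\tag{1.1}$$

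Here $\kappa>0$, $y_d\in L^2(\Omega)$, and the current $u$ is divergence-free with vanishing normal trace. In our setting, the reluctivity $\nu$ is nonlinear in a body $\Omega_s$ and has its vacuum value elsewhere.

It is remarked in [16] that uniqueness of the optimal control cannot be expected, and quadratic growth is assumed there in order to derive finite element error estimates. Saturation is listed among the hypotheses but does not enter the proofs. Our question is whether saturation makes (P) uniquely solvable for strong desired fields.

Fix a direction $y_0$, and let $\beta$ be the magnetic induction of the solution of (P) with $y_d=y_0$ and with the iron removed. This field comes from a linear-quadratic problem and is harmonic outside the coil. Under the material Assumption 2.1, and for $\partial\Omega_s$ of class $C^2$, we obtain the following results on the desired fields with $\|y_d-ty_0\|_{L^2(\Omega)}\le\delta t$.

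* Suppose that $\overline{\Omega_s}$ meets no zero of $\beta$ of order at least three and no arc of double zeros. For small $\delta$ and large $t$, all these desired fields have exactly one optimal current, and quadratic growth holds on the whole control space (Theorem 3.2).
* Suppose that $\overline{\Omega_s}$ contains a zero of order at least three. For every $\delta$ and all large $t$, one of these desired fields has several optimal currents. The same is true if $\Omega_s$ contains an arc of double zeros and the material satisfies (2.3) (Theorem 4.1).

In the language of magnet design, the iron may contain the axis of a quadrupole or an isolated sextupole point. An octupole point destroys uniqueness, and under (2.3) so does the axis of a sextupole. The borderline situations that remain undecided are listed in Remark 4.4.

We then turn to weak fields, where one would expect uniqueness. If the reluctivity is minimal at zero field, uniqueness for all small $y_d$ forces the linearized inductions into weak $L^3(\Omega_s)$ (Theorem 5.1). This fails for two sufficiently permeable cubes with a common edge (Theorem 5.2).

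For semilinear equations, uniqueness is known for small targets [13] and for small adjoint states [1]. Pighin [12] constructed targets with two global minimizers. Christof and Hafemeyer [5] proved that every nonaffine weakly continuous control-to-state map gives nonuniqueness for some pair of desired state and desired control. Ricceri [14] localized such multiplicity by a minimax argument, on which the first step of our Proposition 4.2 is based. Existence and optimality conditions for related quasilinear Maxwell problems can be found in [3, 11]. We are not aware of earlier criteria for the uniqueness of solutions of (P), or of a link between uniqueness and the vanishing order of a limiting field. Our proofs also use the idea of linearization at infinity due to Chipot and Evans [4], the duality proof of Runge approximation [8], and Kellogg's checkerboard singularity [7].

Section 2 collects assumptions and auxiliary results. Sections 3 and 4 treat uniqueness and nonuniqueness for strong fields, and section 5 treats weak fields. Two lemmas of a standard nature are proved in the appendix.

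## 2. Preliminaries.

Rescaling $u$ and $\kappa$, we normalize the vacuum reluctivity to one. Scalar and vector function spaces are denoted alike. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product over $\Omega$ or $\Omega_c$, and we add a subscript $s$ for those over $\Omega_s$. The ball of radius $\varrho$ about $x$ is $D_\varrho(x)$, and $\langle g\rangle_D$ is the mean of $g$ over $D$. The constant $c>0$ may change from line to line but never depends on $t$. We set

$$Z:=\{y\in H_0(\operatorname{curl})\mid\operatorname{div}y=0\},\qquad U:=\{u\in L^2(\Omega_c)\mid(u,\nabla\psi)=0\ \ \forall\psi\in H^1(\Omega_c)\}.$$

The following assumption is in force throughout the paper.

*Assumption 2.1.* The set $\Omega_s\ne\emptyset$ is open, and $\overline{\Omega_s}\subset\Omega\setminus\overline{\Omega_c}$. We have $\nu(x,s)=\hat\nu(s)$ in $\Omega_s$ and $\nu=1$ elsewhere. For some $\underline\nu>0$, the function $\hat\nu:[0,\infty)\to[\underline\nu,1]$ is continuous and not identically one, and $(\hat\nu(s)-\underline\nu)s$ is nondecreasing. The magnetization $M(b):=(1-\hat\nu(|b|))b$ is of class $C^2$ on $\mathbb R^3$ and satisfies

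$$|\nabla^jM(b)|\le c(1+|b|)^{-j},\qquad j=0,1,2.\tag{2.1}$$

Treating the cases $|k|\le\frac12(1+|b|)$ and $|k|>\frac12(1+|b|)$ separately, we get for all $b,k\in\mathbb R^3$

$$|M(b+k)-M(b)|\le\frac{c|k|}{1+|b|},\qquad|M(b+k)-M(b)-M'(b)k|\le\frac{c|k|^2}{(1+|b|)^2}.\tag{2.2}$$

One of our results requires in addition that

$$\big|M(b)-m\,b/|b|\big|\le c/|b|\quad\text{for some }m>0\text{ and all }b\neq0.\tag{2.3}$$

For $0<\theta<1$ and $a>0$, Assumption 2.1 holds for the law $\hat\nu(s)=1-\theta e^{-as^2}$ of [16, Example 3.5] and for $\hat\nu(s)=1-\theta(1+s^2)^{-1/2}$. The second law also satisfies (2.3).

We recall some facts from [16, sections 2 and 3]. The map $F(x,b):=b-\chi_{\Omega_s}(x)M(b)$ is Lipschitz continuous and strongly monotone in $b$, with symmetric Jacobian $F'\ge\underline\nu I$. Every $u\in U$ has a unique state $S(u)\in Z$, whose induction $B(u):=\operatorname{curl}S(u)$ satisfies

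$$(F(\cdot,B(u)),\operatorname{curl}v)=(u,v)\quad\forall v\in H_0(\operatorname{curl}).$$

The operator $S:U\to Z$ is Lipschitz continuous and turns weak into strong convergence. It is Gâteaux differentiable into $L^2(\Omega)$, and $S'(u)h\in Z$ solves the linear problem with coefficient $F'(\cdot,B(u))$ and current $h$. The functional

$$f(u):=\tfrac12\|S(u)-y_d\|^2+\tfrac\kappa2\|u\|^2$$

attains its minimum over $U$. An *optimal control* always means a global minimizer.

For the vacuum problem, define $L:L^2(\Omega)\to Z$ by $(\operatorname{curl}Lg,\operatorname{curl}v)=(g,v)$ for all $v\in Z$. Since $-\Delta Lg$ is the divergence-free part of $g$, the operator $L$ is continuous into $H^2_{\rm loc}(\Omega)$. We put

$$S_0u:=L(\chi_{\Omega_c}u),\qquad\beta_u:=\operatorname{curl}S_0u,\qquad E(u):=B(u)-\beta_u.$$

The optimal control in a vacuum is $\mathcal Ky_d$, where $\mathcal K:=(S_0^*S_0+\kappa)^{-1}S_0^*$. As $S_0$ is injective on $U$, the range of $\mathcal K$ is dense in $U$.

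Fix an open neighborhood $\mathcal O$ of $\overline{\Omega_s}$ with $\overline{\mathcal O}\subset\Omega\setminus\overline{\Omega_c}$. Outside $\overline{\Omega_c}$, the field $S_0u$ is harmonic, and $\nabla\beta_u$ is symmetric and trace-free. In particular,

$$\|\beta_u\|_{C^k(\overline{\mathcal O})}\le c_k\|S_0u\|\quad\forall k\ge0.\tag{2.4}$$

Subtracting the two state equations gives

$$(E(u),\operatorname{curl}v)=(M(B(u)),\operatorname{curl}v)_s,\qquad(g,S(u)-S_0u)=(M(B(u)),\operatorname{curl}Lg)_s\tag{2.5}$$

for all $v\in H_0(\operatorname{curl})$ and $g\in L^2(\Omega)$. Thus $\|E(u)\|$ and $\|S(u)-S_0u\|$ are bounded independently of $u$.

Let $\mathbb P=I-\nabla\Delta^{-1}\operatorname{div}$ be the Leray projector on $\mathbb R^3$. By (2.5), the field $E(u)-\mathbb P(\chi_{\Omega_s}M(B(u)))$ is curl- and divergence-free in $\Omega$. Hence

$$E(u)=\mathbb P(\chi_{\Omega_s}M(B(u)))+O(1)\quad\text{in }\mathcal O,\text{ uniformly in }u.\tag{2.6}$$

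The operator $\mathbb P$ is bounded on $L^q$ for $1<q<\infty$ and from $L^\infty$ to BMO [15]. Consequently, for every $u\in U$, $1\le q<\infty$, and every ball $D\subset\mathcal O$ of radius $\varrho$,

$$\big\langle|E(u)-\langle E(u)\rangle_D|^q\big\rangle_D\le c_q,\qquad|\langle E(u)\rangle_D|\le c(1+|\log\varrho|).\tag{2.7}$$

The next lemma exploits the gap between the coil and the iron.

**LEMMA 2.2.** *For all $u,\hat u\in U$,*

$$\|E(u)-E(\hat u)\|\le c\,\|(1+|B(\hat u)|)^{-1}\beta_{u-\hat u}\|_s,\tag{2.8}$$
$$\|S(u)-S(\hat u)\|+\|B(u)-B(\hat u)\|_s\le c\|S_0(u-\hat u)\|.\tag{2.9}$$

*If $v\in U$ and $e\in L^2(\Omega)$ satisfy $\operatorname{curl}\operatorname{curl}e=\chi_{\Omega_c}v$ in $\Omega\setminus\overline{\Omega_s}$, then*

$$\|S_0v\|\le c\|e\|.\tag{2.10}$$

*Proof.* Put $\hat B=B(\hat u)$, $k=\beta_{u-\hat u}$, and $b=E(u)-E(\hat u)$. By (2.5),

$$(F(\cdot,\hat B+k+b)-F(\cdot,\hat B+k),b)=(M(\hat B+k)-M(\hat B),b)_s.$$

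Monotonicity and (2.2) give (2.8). Then (2.9) follows from (2.4) and the Poincaré–Friedrichs inequality in $Z$. Finally, let $\zeta\in C_c^\infty(\Omega\setminus\overline{\Omega_s})$ equal one on $\Omega_c$. For every $g\in L^2(\Omega)$,

$$(g,S_0v)=(\zeta Lg,v)=(\operatorname{curl}\operatorname{curl}(\zeta Lg),e)\le c\|g\|\|e\|.\qquad\blacksquare$$

We denote by $[\cdot]_{\alpha,D}$ the larger of the Hölder seminorms on $D\cap\Omega_s$ and $D\setminus\overline{\Omega_s}$.

**LEMMA 2.3.** *Let $\partial\Omega_s$ be of class $C^2$. There are $\alpha,\varrho_0\in(0,1)$ such that the following statements hold for all $u\in U$ and all balls $D_\varrho$ with center in $\overline{\Omega_s}$ and $\varrho\le\varrho_0$.*

(a) $\varrho^\alpha[B(u)]_{\alpha,D_{\varrho/2}}\le c\langle|B(u)|^4\rangle_{D_\varrho}^{1/4}$. *In particular,* $[B(u)]_{\alpha,D_{\varrho_0/2}}\le c(1+\|u\|)$.

(b) $\|E(u)\|_{L^\infty(\Omega_s)}\le c\log(2+\|u\|)$.

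(c) *If $\varrho^\alpha[B(u)]_{\alpha,D_\varrho}\le A$, then $b=\operatorname{curl}S'(u)h$ satisfies $\|b\|^2_{L^\infty(D_{\varrho/2})}\le c(A)\langle|b|^2\rangle_{D_\varrho}$ for all $h\in U$.*

**LEMMA 2.4.** *Let $D$ be a finite union of open balls or circular cylinders with disjoint closures contained in $\Omega\setminus\overline{\Omega_c}$. Let $\mu$ equal a constant $\mu_s>0$ in $\Omega_s$ and one elsewhere. If $\mu_s\ne1$, assume that $\partial\Omega_s$ is a null set and that $\Omega\setminus(\overline{\Omega_s}\cup\overline D)$ is connected. For $v\in U$, let $b_v$ be the induction for the linear reluctivity $\mu^{-1}$. If $\phi\in H^1(D)$ solves $\operatorname{div}(\mu\nabla\phi)=0$, then $\mu\nabla\phi$ lies in the $L^2(D)$ closure of $\{b_v\mid v\in U\}$.*

Both lemmas are proved in the appendix. We call a Taylor jet *harmonic* if it is the jet of the gradient of a harmonic function.

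**COROLLARY 2.5.** *By the choice of $y\in L^2(\Omega)$, the field $\beta_{\mathcal Ky}$ can be given arbitrary harmonic jets of finite order at two distinct points of $\mathcal O$.*

*Proof.* Apply Lemma 2.4 with $\mu=1$. Since $\mathcal K$ has dense range, the attainable pairs of jets form a dense subspace of a finite-dimensional space. ∎

## 3. Uniqueness for strong fields.

Fix $\kappa>0$ and $y_0\in L^2(\Omega)$, and put

$$u^*:=\mathcal Ky_0,\qquad\beta:=\beta_{u^*}.$$

The *order* of a zero $x$ of $\beta$ is the least $k$ with $\nabla^k\beta(x)\ne0$; it may be infinite. An *arc of double zeros* is a regular real-analytic open arc consisting of zeros of order two.

*Assumption 3.1.* The set $\overline{\Omega_s}$ contains no zero of $\beta$ of order at least three and meets no arc of double zeros.

**THEOREM 3.2.** *Let $\partial\Omega_s$ be of class $C^2$, and let $y_0$ satisfy Assumption 3.1. Then there are $\delta,t_0>0$ such that, for $t\ge t_0$ and $\|y_d-ty_0\|\le\delta t$, problem* (P) *has exactly one optimal control $\bar u$, and*

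$$f(u)\ge f(\bar u)+\frac\kappa4\|u-\bar u\|^2\quad\forall u\in U.\tag{3.1}$$

*Assumption 3.1 holds for all $y_0$ in an open and dense subset of $L^2(\Omega)$.*

In particular, the growth condition assumed in [16, (5.24)] holds for these desired fields. The proof requires two lemmas. The first one measures the region in which the iron can stay unsaturated.

**LEMMA 3.3.** *Suppose that $x_0\in\overline{\Omega_s}$ is neither a zero of order at least three nor a point of an arc of double zeros. There are a cube $C\subset\mathcal O$ centered at $x_0$, a ball $\mathcal N\subset U$ centered at $u^*$, and $\gamma>0$ such that $\omega:=(1+t|\beta_v|)^{-1}$ satisfies*

$$\int_C\omega^2dx\le ct^{-1-\gamma},\qquad\int_C\omega^2|\varphi|^2dx\le c_\epsilon t^{-1+\epsilon}\|\varphi\|^2_{H^1(\mathcal O)}\tag{3.2}$$

*for all $v\in\mathcal N$, $t\ge1$, $\epsilon>0$, and $\varphi\in H^1(\mathcal O)$.*

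*Proof.* Let $\Sigma_s=\{x\in C\mid|\beta_v(x)|<s\}$. We show that, in suitable Cartesian coordinates $(x',x_3)$ centered at $x_0$ and for some $\gamma\in(0,1)$,

$$|\Sigma_s|\le cs^{1+\gamma},\qquad\operatorname{area}(\Sigma_s\cap\{x_3=\text{const}\})\le cs\log(1/s)\qquad\forall s\le\tfrac12.\tag{3.3}$$

The second bound and the two-dimensional Sobolev embedding give $\int_{\Sigma_s}|\varphi|^2\le c_\epsilon s^{1-\epsilon}\|\varphi\|^2_{H^1}$. Summation over $s=2^j/t$ then yields (3.2). Below, we shrink $C$ and $\mathcal N$ whenever necessary.

If $\beta(x_0)\ne0$, there is nothing to prove. Observe next that a symmetric trace-free $3\times3$ matrix of norm at least $\ell$ has two eigenvalues of modulus at least $\ell/2$. Suppose that $|\nabla\beta_v(x)|\ge\ell$, where $\ell\le1$. On $D_{c\ell}(x)$, the map $\beta_v$ then stretches distances parallel to the corresponding eigenplane by a factor of at least $\ell/4$. Thus the sections of $\Sigma_s\cap D_{c\ell}(x)$ parallel to this plane have area at most $cs^2/\ell^2$. This proves (3.3) at a simple zero. In general, a covering by $c\ell^{-3}$ balls gives

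$$|\Sigma_s\cap\{|\nabla\beta_v|\ge\ell\}|\le cs^2\ell^{-4}.\tag{3.4}$$

Now let $x_0$ be a double zero. Choose a component $\sigma_v$ of $\beta_v$ such that $\sigma_{u^*}$ has a nonzero Hessian at $x_0$. This Hessian is trace-free, so it has two nonzero eigenvalues. We take their eigenplane as the $x'$-plane. The implicit function theorem provides analytic curves $x'=\xi_v(x_3)$ with

$$\nabla'\sigma_v(\xi_v(x_3),x_3)=0,\qquad|\nabla'\sigma_v(x)|\ge c|x'-\xi_v(x_3)|\quad\text{in }C.\tag{3.5}$$

They depend continuously on $v$ in every $C^k$ norm.

In a fixed section, the annulus $\varrho\le|x'-\xi_v|\le2\varrho$ is covered by a bounded number of squares of side $c\varrho$, on each of which one partial derivative of $\sigma_v$ has modulus at least $c\varrho$. The annulus therefore contributes at most $cs$ to the area. Summing over dyadic $\varrho\ge\sqrt s$ gives the second bound in (3.3).

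For the first bound, consider $g_v(x_3):=(\beta_v,\nabla\beta_v)(\xi_v(x_3),x_3)$. Since no arc of double zeros passes through $x_0$, the analytic function $g_{u^*}$ is not identically zero. Hence, for some $N\ge1$, the $N$th derivative of one component of $g_v$ is bounded away from zero, uniformly in $v\in\mathcal N$. The one-dimensional sublevel set estimate (see [2]) gives $|\{|g_v|\le\ell\}|\le c\ell^{1/N}$.

If $s\le\ell$, $x\in\Sigma_s$, and $|\nabla\beta_v(x)|<\ell$, then (3.5) implies $|g_v(x_3)|\le c\ell$. Together with (3.4) and the bound for the sections, this gives

$$|\Sigma_s|\le cs^2\ell^{-4}+c\ell^{1/N}s\log(1/s).$$

The choice $\ell=s^{1/5}$ completes the proof. ∎

**LEMMA 3.4.** *Under the hypotheses of Theorem 3.2, there is a ball $\mathcal N\subset U$ centered at $u^*$ such that, for every $\epsilon>0$ and all sufficiently large $t$,*

$$\|B(u)-B(\hat u)\|_{L^\infty(\Omega_s)}\le c_\epsilon t^\epsilon\|u-\hat u\|\quad\forall u,\hat u\in t\mathcal N.$$

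*Proof.* Choose $\mathcal N$ such that

$$|\beta_v|+|\nabla\beta_v|+|\nabla^2\beta_v|\ge c\quad\text{on }\overline{\Omega_s}\quad\forall v\in\mathcal N.\tag{3.6}$$

By integration along segments, it suffices to bound $b:=\operatorname{curl}S'(tv)h$ by $c_\epsilon t^\epsilon\|h\|$. Put $B=B(tv)$. We consider balls about a fixed $x\in\Omega_s$ and write $I(\varrho)=\langle|b|^2\rangle_{D_\varrho}$. Given $\eta\in(0,1)$, we call $\varrho$ *saturated* if $|D_\varrho\cap\{|B|\le1/\eta\}|\le\eta|D_\varrho|$.

Let $\varrho\le\varrho_0$ be saturated. In $D_\varrho$ we have $b=a\nabla\phi$ and $\operatorname{div}(a\nabla\phi)=0$, where $a=F'(\cdot,B)^{-1}$. By (2.1), $\langle|a-\mathrm{Id}|\rangle_{D_\varrho}\le c\eta$. Let $\phi_0$ be the harmonic replacement of $\phi$ in $D_{\varrho/2}$. Hölder's inequality and the higher integrability of $\nabla\phi$ [10] give

$$\langle|\nabla(\phi-\phi_0)|^2\rangle_{D_{\varrho/2}}\le\langle|(a-\mathrm{Id})\nabla\phi|^2\rangle_{D_{\varrho/2}}\le c\eta^{\sigma}I(\varrho)$$

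with a fixed $\sigma>0$. It follows that $I(\vartheta\varrho)\le c_1(1+\vartheta^{-3}\eta^\sigma)I(\varrho)$ for $\vartheta\le1/4$. We fix $\vartheta$ with $2c_1\le\vartheta^{-\alpha\epsilon}$ and then $\eta$ with $\eta^\sigma\le\vartheta^3$. Thus

$$I(\vartheta\varrho)\le\vartheta^{-\alpha\epsilon}I(\varrho)\quad\text{if }\varrho\text{ is saturated}.\tag{3.7}$$

Now let $\varrho\in[t^{-1/\alpha},\varrho_0]$ be unsaturated. Let $T$ be the second-order Taylor polynomial of $t\beta_v+\langle E(tv)\rangle_{D_\varrho}$ at $x$, and put $A=\sup_{D_\varrho}|T|$. The mean of $E(tv)$ is $O(\log t)$ by (2.7), so (3.6) gives $A\ge ct\varrho^2$ for large $t$. The Taylor remainder is therefore at most $ct\varrho^3\le c\varrho A$.

By (2.7) and Chebyshev's inequality, $|T|\le c/\eta+c\varrho A$ on a subset of $D_\varrho$ of relative measure at least $\eta/2$. The Remez inequality for quadratic polynomials gives $A\le c(\eta)(1+\varrho A)$. Hence there is $\varrho_1=\varrho_1(\eta)\le\varrho_0$ such that $A\le c(\eta)$ whenever $\varrho\le\varrho_1$. In that case $\langle|B|^4\rangle_{D_\varrho}\le c(\eta)$, and Lemma 2.3(a) yields

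$$\varrho^\alpha[B]_{\alpha,D_{\varrho/2}}\le c(\eta).\tag{3.8}$$

By the second assertion of Lemma 2.3(a), estimate (3.8) also holds for every $\varrho<t^{-1/\alpha}$.

Finally, let $\varrho$ be the first of the radii $\vartheta^k\varrho_1$, $k\ge0$, that is unsaturated or smaller than $t^{-1/\alpha}$. Iterating (3.7) gives $I(\varrho)\le c_\epsilon t^\epsilon\|h\|^2$. In view of (3.8), Lemma 2.3(c) provides the required bound near $x$. ∎

*Proof of Theorem 3.2.* By compactness, we may choose one ball $\mathcal N$ for which Lemma 3.4 applies and (3.2) holds with $\Omega_s$ in place of $C$. Let $u,\bar u\in t\mathcal N$, write $\bar u=tv$ and $\bar B=B(\bar u)$, and put

$$r:=S(u)-S(\bar u)-S'(\bar u)(u-\bar u).$$

For $g\in L^2(\Omega)$, let $p\in Z$ solve $(F'(\cdot,\bar B)\operatorname{curl}p,\operatorname{curl}z)=(g,z)$ for all $z\in Z$. The state equations give

$$(g,r)=\big(M(B(u))-M(\bar B)-M'(\bar B)(B(u)-\bar B),\ \operatorname{curl}p\big)_s.$$

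By Lemma 2.3(b), we have $(1+|\bar B|)^{-1}\le c\,\omega\log t$ in $\Omega_s$. Put $b_0=\operatorname{curl}Lg$, so that $\|b_0\|_{H^1(\mathcal O)}\le c\|g\|$. The energy estimate for $p-Lg$ reads

$$\|\operatorname{curl}p-b_0\|\le c\|M'(\bar B)b_0\|_s\le c\log t\,\|\omega b_0\|_s.$$

Since $\omega\le1$, (2.2) and Lemma 3.4 now give

$$|(g,r)|\le c_\epsilon t^{2\epsilon}(\log t)^3\|\omega\|_s\|\omega b_0\|_s\|u-\bar u\|^2.$$

Inserting (3.2) with $\epsilon$ small, we arrive at

$$\|r\|\le ct^{-1-\gamma/4}\|u-\bar u\|^2\quad\forall u,\bar u\in t\mathcal N.\tag{3.9}$$

Choose $\delta$ such that $\delta\|\mathcal K\|$ is half the radius of $\mathcal N$. Let $\|y_d-ty_0\|\le\delta t$, let $\bar u$ be optimal, and put $\tilde u=\mathcal Ky_d$. Since $S-S_0$ is bounded, comparison with the strongly convex vacuum functional yields

$$f(u)-f(\bar u)\ge f(u)-f(\tilde u)\ge\frac\kappa2\|u-\tilde u\|^2-c(t+\|u-\tilde u\|)\quad\forall u\in U.$$

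Taking $u=\bar u$ shows that $\|\bar u-\tilde u\|\le c\sqrt t$, so $\bar u\in t\mathcal N$ for large $t$. If $u\notin t\mathcal N$, then $\|u-\tilde u\|\ge ct$, and the same inequality gives (3.1) for large $t$. If $u\in t\mathcal N$, we use $f'(\bar u)=0$ to write

$$f(u)-f(\bar u)=\frac12\|S(u)-S(\bar u)\|^2+\frac\kappa2\|u-\bar u\|^2+(S(\bar u)-y_d,r).$$

As $\|S(\bar u)-y_d\|\le ct$, estimate (3.9) gives (3.1) in this case too. Uniqueness follows.

The set of $y_0$ for which $|\beta|+|\nabla\beta|>0$ on $\overline{\Omega_s}$ is open, and its elements satisfy Assumption 3.1. By Corollary 2.5 and compactness, there is a finite-dimensional space $Y\subset L^2(\Omega)$ that $y\mapsto\beta_{\mathcal Ky}(x)$ maps onto $\mathbb R^3$ for every $x$ near $\overline{\Omega_s}$. By the parametric Sard theorem, zero is a regular value of $\beta_{\mathcal K(y_0+y)}$ there for almost every $y\in Y$. This proves density. ∎

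## 4. Nonuniqueness for strong fields.

We keep the notation $u^*$ and $\beta$ and show that neither part of Assumption 3.1 can be dropped.

**THEOREM 4.1.** *Let $\partial\Omega_s$ be of class $C^2$, and suppose that one of the following conditions holds:*

(i) *$\beta$ has a zero of order at least three in $\overline{\Omega_s}$;*

(ii) *$\Omega_s$ contains an arc of double zeros of $\beta$, and $M$ satisfies* (2.3).

*Then, for every $\delta>0$ and all sufficiently large $t$, there is a $y_d$ with $\|y_d-ty_0\|\le\delta t$ for which* (P) *has at least two optimal controls.*

### 4.1. A consequence of uniqueness.

For $u_1,u_2\in U$ and $\theta\in(0,1)$, we write $u_0=\theta u_1+(1-\theta)u_2$ and

$$\begin{aligned}r&:=\theta S(u_1)+(1-\theta)S(u_2)-S(u_0),\\ R&:=\theta M(B(u_1))+(1-\theta)M(B(u_2))-M(B(u_0)).\end{aligned}\tag{4.1}$$

The following result needs no regularity of $\Omega_s$.

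**PROPOSITION 4.2.** *There is $c_0>0$ with the following property. Suppose that* (P) *is uniquely solvable for all desired fields $y_d+\xi$ with $\|\xi\|\le\delta$, and that the functional $f$ associated with $y_d$ satisfies*

$$f(u)\ge f(u_0)-c_0\delta\|S(u)-S(u_0)\|\quad\forall u\in U.\tag{4.2}$$

*Then, with $c$ independent of $\delta$, $y_d$, and the controls,*

$$c_0\delta\|r\|\le c\|u_1-u_2\|^2+(S(u_0)-y_d,r).\tag{4.3}$$

*Proof.* We begin with a minimax argument (cf. [14, Theorem 2.3]). Put $\hat y=S(u_0)+r$ and

$$\Phi(\xi):=\min_{u\in U}\{f(u)+(\xi,\hat y-S(u))\},\qquad\|\xi\|\le\delta.$$

Up to a constant, this is (P) with desired field $y_d+\xi$, so the minimizer $u_\xi$ is unique. The minimizers are bounded. If $\xi_n\to\xi$, every weak limit point of $u_{\xi_n}$ is a minimizer for $\xi$. Hence $\xi\mapsto S(u_\xi)$ is continuous.

The concave upper semicontinuous function $\Phi$ attains its maximum at some $\bar\xi$. For $\|\xi\|\le\delta$ and $\xi_\tau=\bar\xi+\tau(\xi-\bar\xi)$,

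$$0\ge\Phi(\xi_\tau)-\Phi(\bar\xi)\ge\tau(\xi-\bar\xi,\hat y-S(u_{\xi_\tau})).$$

Put $u=u_{\bar\xi}$ and $e=\hat y-S(u)$. Dividing by $\tau$ and letting $\tau\downarrow0$, we find $(\bar\xi,e)=\delta\|e\|$. Therefore

$$f(u)+\delta\|e\|=\Phi(\bar\xi)\le\theta f(u_1)+(1-\theta)f(u_2).\tag{4.4}$$

Outside $\overline{\Omega_s}$, we have $\operatorname{curl}\operatorname{curl}e=\chi_{\Omega_c}(u_0-u)$. By (2.9) and (2.10), $\|S(u)-S(u_0)\|\le c_1\|e\|$, and so $\|r\|\le(1+c_1)\|e\|$. With $c_0=(1+2c_1)^{-1}$, inequalities (4.2) and (4.4) give

$$c_0\delta\|r\|\le\theta f(u_1)+(1-\theta)f(u_2)-f(u_0).$$

Expanding the squares and using the Lipschitz continuity of $S$, we obtain (4.3). ∎

**LEMMA 4.3.** *Let $\partial\Omega_s$ be of class $C^2$ and $\beta\ne0$ a.e. in $\Omega_s$. Suppose that, for some $\delta>0$ and along a sequence $t\to\infty$, problem* (P) *is uniquely solvable whenever $\|y_d-ty_0\|\le\delta t$. Let the controls in* (4.1) *depend on $t$, with $u_0=\mathcal K\tilde y$ and $\|\tilde y-ty_0\|=O(\log t)$. Then, for large $t$ in this sequence,*

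$$\|r\|\le c\big(t^{-1}\|u_1-u_2\|^2+\|R\|_{L^1(\Omega_s)}\big).\tag{4.5}$$

*Proof.* We take $y_d=ty_0$ and put $g=S_0u^*-y_0$. Both $S(u_0)-y_d$ and $S_0u_0-\tilde y$ equal $tg+O(\log t)$ in $L^2(\Omega)$. For $u\in U$, write $v=u-u_0$ and $z=S(u)-S(u_0)$. By (2.10), $\|S_0v\|\le c\|z\|$. The definition of $\mathcal K$ gives $\kappa(u_0,v)=-(S_0u_0-\tilde y,S_0v)$. Hence

$$f(u)-f(u_0)\ge(S(u_0)-y_d,z)+\kappa(u_0,v)\ge t(g,z-S_0v)-c\log t\,\|z\|.$$

By (2.5), (2.2), and (2.9),

$$|(g,z-S_0v)|\le c\,\|(1+|B(u_0)|)^{-1}\operatorname{curl}Lg\|_s\,\|z\|.$$

Lemma 2.3(b) shows that $|B(u_0)|\ge t|\beta|-c\log t\to\infty$ a.e. in $\Omega_s$. By dominated convergence, (4.2) holds for large $t$ with $\delta t$ in place of $\delta$.

Choose $\tilde g\in C_c^\infty(\Omega)$ with $\|g-\tilde g\|\le c_0\delta/4$. For large $t$, (4.3) gives

$$\tfrac12c_0\delta\|r\|\le ct^{-1}\|u_1-u_2\|^2+(\tilde g,r).$$

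Finally, $(\tilde g,r)=(R,\operatorname{curl}L\tilde g)_s$ by (2.5). The field $\operatorname{curl}L\tilde g$ is bounded on $\Omega_s$, because $-\Delta\operatorname{curl}L\tilde g=\operatorname{curl}\tilde g$. ∎

### 4.2. Zeros of higher order.

*Proof of Theorem 4.1*(i). The set of $y_0$ for which the conclusion holds is closed. We may therefore begin by making three arbitrarily small changes of $y_0$, using Corollary 2.5.

First, we move the zero to a nearby point $x_0\in\Omega_s$. This is possible because the surjectivity of the jet map is locally uniform in the base point. Then $\beta(x_0+x)=Q(x)+O(|x|^4)$, where $Q=\nabla P$ and $P$ is a homogeneous harmonic quartic.

Second, we arrange that $Q$ has no zero on the unit sphere. For each unit vector $x$, the map $P\mapsto\nabla P(x)$ is onto $\mathbb R^3$. Since the sphere has dimension two, Sard's theorem shows that almost every $P$ has the required property.

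Third, we keep the third-order jet at $x_0$ fixed and argue as at the end of section 3 on the complement of a small ball about $x_0$. This makes $\nabla\beta$ invertible at all other zeros in $\overline{\Omega_s}$. After these changes,

$$\int_{\Omega_s}\frac{dx}{1+t|\beta|}\le\frac{c\log t}{t}\quad\forall t\ge2.\tag{4.6}$$

Next we select a vector $e\ne0$ such that

$$\operatorname{curl}M(Q+e)\not\equiv0.\tag{4.7}$$

Take $x_1$ with $\nabla Q(x_1)\ne0$. This matrix is trace-free, and $\hat\nu$ is not constant. Hence there is $b\notin\{0,Q(x_1)\}$ that is not an eigenvector and satisfies $\hat\nu'(|b|)\ne0$. For $e=b-Q(x_1)$, the curl in (4.7) at $x_1$ equals $-\hat\nu'(|b|)|b|^{-1}(\nabla Q(x_1)b)\times b\ne0$.

Suppose now that the conclusion fails for some $\delta$ along a sequence $t\to\infty$, and put $\varrho=t^{-1/3}$. Let $k\mapsto y(k)$ be a linear map from $\mathbb R^3$ to $L^2(\Omega)$ with $\beta_{\mathcal Ky(k)}(x_0)=k$. For $v=\mathcal K(ty_0+y(k))$, the mean value property gives

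$$\langle B(v)\rangle_{D_\varrho(x_0)}=k+\langle E(v)\rangle_{D_\varrho(x_0)}.$$

The last term is continuous in $k$ and is $O(\log t)$ uniformly in $k$. By Brouwer's theorem, there are $k_0,k_1=O(\log t)$ for which the left-hand side equals $0$ and $e$, respectively. For $j=0,1,2,\dots$, set

$$v_j:=\mathcal K\big(ty_0+y(k_0+j(k_1-k_0))\big),\qquad b_j^t(x):=B(v_j)(x_0+\varrho x).$$

By Lemma 2.3(b), $|B(v_j)-t\beta|\le c_j\log t$ in $\Omega_s$. Hence (2.2) and (4.6) give

$$\|M(B(v_j))-M(t\beta)\|_{L^1(\Omega_s)}\le c_j(\log t)^2/t.$$

For $j\ge1$, Lemma 4.3 with $\theta=1/2$ now shows that $r_j:=S(v_{j+1})-2S(v_j)+S(v_{j-1})$ satisfies $\|r_j\|\le c_j(\log t)^2/t$. Since $\varrho^{-5/2}=t^{5/6}$, it follows for $\varphi\in C_c^\infty(\mathbb R^3)$ that

$$\Big|\int(b^t_{j+1}-2b^t_j+b^t_{j-1})\cdot\varphi\,dx\Big|\le\varrho^{-5/2}\|r_j\|\,\|\operatorname{curl}\varphi\|_{L^2(\mathbb R^3)}\to0.\tag{4.8}$$

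Up to an additive constant, $\beta_{v_j}(x_0+\varrho x)$ converges locally uniformly to $Q(x)$. By (2.7), the $L^4$ mean oscillation of $b_j^t-Q$ on any fixed ball is thus at most $c+o(1)$, where $c$ is independent of $j$ and of the ball. The means of $b_0^t$ and $b_1^t$ over the unit ball are $0$ and $e$. By (4.8) and induction, every sequence $b_j^t$ is bounded in $L^4_{\rm loc}(\mathbb R^3)$.

Lemma 2.3(a) and a diagonal argument provide locally uniform limits $b_j$, which satisfy

$$\operatorname{div}b_j=0,\quad\operatorname{curl}b_j=\operatorname{curl}M(b_j),\quad\|b_j-Q\|_{\rm BMO}\le c,\quad b_j=b_0+j(b_1-b_0).$$

The last two properties force $b_1-b_0$ to be constant, so $b_j=b_0+je$. By (2.2),

$$\operatorname{curl}b_0=\operatorname{curl}\big(M(b_0+je)-M(je)\big)\to0\quad\text{as }j\to\infty$$

in the sense of distributions. Hence $b_0-Q$ is a harmonic field in BMO, and therefore constant. Its mean over the unit ball is zero, so $b_0=Q$. But then $\operatorname{curl}M(Q+e)=\operatorname{curl}b_1=0$, which contradicts (4.7). ∎

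### 4.3. Arcs of double zeros.

In this case the powers of $t$ in (4.5) balance, and the contradiction comes from a logarithm.

We first describe $\beta$ near an arc of double zeros. Let $s$ be the arclength, $\tau$ the unit tangent, and $\pi(x)$ the point of the arc nearest to $x$. A local potential $\psi$ of $\beta$ satisfies $\nabla^2\psi=0$ along the arc. Its cubic Taylor term at a point of the arc is therefore a nonzero harmonic polynomial of the two normal variables. For a suitable smooth normal frame $n_1,n_2$ and $x=\pi(x)+d(\cos\vartheta\,n_1+\sin\vartheta\,n_2)$, we obtain

$$\beta=a(s)d^2N+O(d^3),\qquad N:=\cos2\vartheta\,n_1-\sin2\vartheta\,n_2,\qquad a>0.\tag{4.9}$$

The remainder has gradient $O(d^2)$, so $\beta/|\beta|-N$ is Lipschitz continuous. Direct differentiation gives

$$\operatorname{div}\frac\beta{|\beta|}=-\frac{2\cos3\vartheta}d+O(1)=\Delta\Big(\frac{d\cos3\vartheta}4\Big)+O(1).\tag{4.10}$$

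*Proof of Theorem 4.1*(ii). By part (i), we may assume that $\overline{\Omega_s}$ contains no zero of order at least three. Suppose that the conclusion fails along a sequence $t\to\infty$. Fix $x_0\in\Omega_s$ on the arc and $h\in U$ with $\beta_h(x_0)=\tau(x_0)$. In (4.1) we take

$$\lambda:=(\log t)^{1/8},\quad\theta=\tfrac13,\quad u_0=tu^*,\quad u_1=u_0+2\lambda h,\quad u_2=u_0-\lambda h.$$

We write $B_i=B(u_i)$, $E_i=E(u_i)$, and $w=(1+|B_0|)^{-1}$.

*Step 1: An upper bound for $r$.* We claim that

$$\|w\|_s^2\le c\lambda^{1/2}/t.\tag{4.11}$$

It suffices to argue locally. Near a point that lies on no arc of double zeros, Lemmas 3.3 and 2.3(b) give the bound $ct^{-1-\gamma}(\log t)^2$.

Near a point of any such arc, put $\varrho=A(t^{-1}\log t)^{1/2}$ with a large constant $A$. For $d\ge\varrho$, we have $w\le c/(td^2)$ in $\Omega_s$, and this region contributes at most $c/t$. Cover the tube $d<\varrho$ by $c/\varrho$ balls $D$ of radius $2\varrho$ centered on the arc. By (2.7) with $q=18$, we have $|E_0-\langle E_0\rangle_D|\le\lambda^{1/2}$ outside sets of total measure at most $c\varrho^2\lambda^{-9}=o(1/t)$.

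In Cartesian coordinates adapted to $D$, we have $t\beta=T+o(1)$, where $T=ta(x_1^2-x_2^2,-2x_1x_2,0)$ and $a$ is evaluated at the center. The substitution $x_1+ix_2\mapsto ta(x_1+ix_2)^2$ shows that

$$|\{x\in D\mid|T(x)+k|\le\ell\}|\le c\varrho\ell/t\quad\forall k\in\mathbb R^3,\ \ell>0.$$

We take $k=\langle E_0\rangle_D$ and sum over $\ell=2^j\lambda^{1/2}$ and over the balls. This proves (4.11).

By (2.8), $\|E_i-E_0\|\le c\lambda\|w\|_s$. Since $\operatorname{curl}r=\frac13E_1+\frac23E_2-E_0$, this and (2.2) yield

$$\|\operatorname{curl}r\|\le c\lambda^{5/4}t^{-1/2},\qquad|R|\le cw|\operatorname{curl}r|+cw^2\sum_{i=1,2}|B_i-B_0|^2.\tag{4.12}$$

As $|B_i-B_0|\le c\lambda+|E_i-E_0|$ in $\Omega_s$, we conclude from (4.11), (4.12), and Lemma 4.3 that

$$\|R\|_{L^1(\Omega_s)}+\|r\|\le c\lambda^{5/2}/t.\tag{4.13}$$

*Step 2: The field of the iron near $x_0$.* Let $\zeta_0$ be a cutoff function that equals one near $x_0$ and is supported in a small tubular neighborhood inside $\Omega_s$. By (4.10), the bounded and compactly supported field $\zeta_0\beta/|\beta|-\frac14\nabla(\zeta_0d\cos3\vartheta)$ has bounded divergence. Since $\mathbb P$ annihilates gradients, $\mathbb P(\zeta_0\beta/|\beta|)$ is bounded. On a neighborhood $W$ of $x_0$, (2.6) therefore gives

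$$E_i=\mathbb Pg_i+O(1),\qquad g_i:=\zeta_0\big(M(B_i)-m\beta/|\beta|\big).$$

By Lemma 2.3(b), (2.2), and (2.3), we have $|g_i|\le c\min\{1,\log t/(td^2)\}$. Hence $\int|g_i|^{18}dx\le c\lambda^8/t$. The $L^{18}$ boundedness of $\mathbb P$ now implies

$$|E_i|\le\lambda^{1/2}\quad\text{in }W\setminus X\text{ for }i=0,1,2,\quad\text{where }|X|=o(1/t).\tag{4.14}$$

*Step 3: A logarithmic test field.* Let $0\le\zeta\in C_c^\infty(W)$ with $\zeta(x_0)>0$, and define

$$\Lambda:=-\log(d^2+t^{-1/2}),\qquad\varphi:=\tfrac12\zeta\Lambda\,\tau\times(x-\pi(x)).$$

Then $\operatorname{curl}\varphi=\zeta\Lambda\tau+O(1)$ and $|\nabla^2\varphi|\le c(d^2+t^{-1/2})^{-1/2}$. Thus $\|\nabla^2\varphi\|\le c\sqrt{\log t}=c\lambda^4$. By (2.5), $(R,\operatorname{curl}\varphi)_s=(r,\operatorname{curl}\operatorname{curl}\varphi)$. So (4.13) gives

$$J_t:=\frac t{\lambda\log t}\int\zeta\Lambda\,R\cdot\tau\,dx=O(\lambda^{-5/2})\to0.\tag{4.15}$$

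We now compute the limit of $J_t$ directly. Since $R$ is bounded and $|\Lambda|\le\log t$, the set $X$ is negligible. With $z=ta(s)d^2/\lambda$, we have

$$dx=(1+O(d))\frac\lambda{2ta}\,dz\,d\vartheta\,ds.$$

Fix $n\ge1$. On $\{z>n\}\setminus X$, (4.14) gives $w\le c/(\lambda z)$ and $|B_i-B_0|\le c\lambda$. The integral of $w^2$ over this region is at most $c/(n\lambda t)$. By (4.12), the region contributes at most $c/n+c\lambda^{-1/4}$ to $|J_t|$.

On $\{z\le n\}\setminus X$, we have $\Lambda/\log t\to1/2$. By (4.9) and (4.14), the fields $B_0/\lambda$, $B_1/\lambda$, and $B_2/\lambda$ tend to $zN$, $zN+2\beta_h$, and $zN-\beta_h$, where $\beta_h$ is evaluated on the arc. We use (2.3) and bounded convergence, and then let $n\to\infty$. This gives

$$\lim J_t=\frac m4\int\frac\zeta a\int_0^{2\pi}\!\!\int_0^\infty\Big(\frac13\frac{zN+2\beta_h}{|zN+2\beta_h|}+\frac23\frac{zN-\beta_h}{|zN-\beta_h|}-N\Big)\cdot\tau\,dz\,d\vartheta\,ds.$$

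The integrand is bounded by $c/(1+z^2)$, so the inner double integral is continuous in $s$. At $x_0$, where $\beta_h=\tau\perp N$, it equals

$$\frac{4\pi}3\int_0^\infty\Big(\frac1{\sqrt{z^2+4}}-\frac1{\sqrt{z^2+1}}\Big)dz=-\frac{4\pi}3\log2.$$

If the support of $\zeta$ is small enough, then $\lim J_t<0$. This contradicts (4.15). ∎

*Remark 4.4.* For a $C^2$ body and a material satisfying (2.3), Theorems 3.2 and 4.1 decide every direction $y_0$, except those for which Assumption 3.1 fails only because an arc of double zeros touches $\partial\Omega_s$ without entering $\Omega_s$. Without (2.3), arcs inside $\Omega_s$ also remain undecided.

## 5. Weak fields.

In this section, $\Omega_s$ need not be smooth. We assume instead that

$$\hat\nu(s)\ge\hat\nu(0)\quad\forall s\ge0,\tag{5.1}$$

which is true for both laws mentioned in section 2. We write $\mu:=1/\nu(\cdot,0)$, and $\mu_s:=1/\hat\nu(0)>1$ for the initial relative permeability.

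**THEOREM 5.1.** *Let* (5.1) *hold. Suppose that, for some $\kappa,\delta>0$, problem* (P) *is uniquely solvable whenever $\|y_d\|\le\delta$. Then $\operatorname{curl}S'(0)v$ belongs to weak $L^3(\Omega_s)$ for every $v\in U$.*

*Proof.* For $y_d=0$, the control $u_0=0$ is optimal, so (4.2) holds. Take $u_1=2u$, $u_2=-u$, and $\theta=1/3$ in Proposition 4.2. Since $S$ is odd, we obtain $\|S(2u)-2S(u)\|\le c\|u\|^2$ for all $u\in U$. A telescoping sum for $2^kS(2^{-k}u)$ gives

$$\|S(u)-S'(0)u\|\le c\|u\|^2.\tag{5.2}$$

Fix $v\in U$, and let $\epsilon>0$. Put $z=S'(0)v$, $b=\operatorname{curl}z$, $B=B(\epsilon v)$, and $q=\nu(\cdot,|B|)-\mu^{-1}\ge0$. The state equations imply

$$(\mu^{-1}(B-\epsilon b)+qB,\operatorname{curl}\varphi)=0\quad\forall\varphi\in Z.$$

Testing first with $S(\epsilon v)-\epsilon z$ and then with $z$, and using (5.2), we find

$$\int_\Omega\mu^{-1}|B-\epsilon b|^2+q|B|^2\,dx=\epsilon(qB,b)=-\epsilon(v,S(\epsilon v)-\epsilon z)\le c\epsilon^3.$$

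Because $\hat\nu(s)\to1>\hat\nu(0)$, there is $s_0>0$ such that $q\ge c>0$ at all points of $\Omega_s$ with $|B|\ge s_0$. At a point of $\Omega_s$ with $\epsilon|b|>2s_0$, either $|B|\ge s_0$ or $|B-\epsilon b|\ge s_0$. In both cases the integrand is bounded below by a positive constant. Hence $|\Omega_s\cap\{|b|>2s_0/\epsilon\}|\le c\epsilon^3$ for all $\epsilon>0$. ∎

**THEOREM 5.2.** *Let* (5.1) *hold with $\mu_s>7+4\sqrt3$, and suppose that, up to a rigid motion,*

$$\Omega_s=\big((0,\ell)^2\cup(-\ell,0)^2\big)\times(-\ell/2,\ell/2).$$

*Then, for all $\kappa,\delta>0$, there is a $y_d$ with $\|y_d\|\le\delta$ for which* (P) *has at least two optimal controls.*

*Proof.* We use cylindrical coordinates $(\varrho,\vartheta,x_3)$ about the common edge. Let $D=\{\varrho<\varrho_1,\ |x_3|<\varrho_1\}$ with $\varrho_1$ small. In $D$, the coefficient $\mu$ depends only on $\vartheta$. The compact set $\overline{\Omega_s}\cup\overline D$ is star-shaped, so it does not disconnect $\Omega$, and Lemma 2.4 applies.

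Following [7], define $\sigma\in(0,1)$ by $\cot^2(\sigma\pi/4)=\mu_s$. Since $\cot^2(\pi/12)=7+4\sqrt3$, we have $\sigma<1/3$. Set

$$\Theta(\vartheta)=\begin{cases}\cos\sigma(\vartheta-\pi/4),&0\le\vartheta\le\pi/2,\\ \sqrt{\mu_s}\,\sin\sigma(3\pi/4-\vartheta),&\pi/2\le\vartheta\le\pi,\end{cases}\qquad\Theta(\vartheta+\pi)=-\Theta(\vartheta).$$

Then $\Theta$ and $\mu\Theta'$ are continuous, $-(\mu\Theta')'=\sigma^2\mu\Theta$, and $\int_0^{2\pi}\mu\Theta\,d\vartheta=0$. Thus $\phi_*=\varrho^\sigma\Theta\in H^1(D)$ solves $\operatorname{div}(\mu\nabla\phi_*)=0$.

Fix $\eta\in C_c^\infty(-\varrho_1,\varrho_1)$ with integral one. For any solution $\phi\in H^1(D)$ of the same equation, put

$$A(\varrho):=\iint\mu\phi\,\Theta\,\eta(x_3)\,d\vartheta\,dx_3,\qquad V(\varrho):=\varrho^{1-\sigma}A'+\sigma\varrho^{-\sigma}A.$$

Testing the equation with products of $\Theta\eta$ and radial functions gives

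$$V'=\varrho^{1-\sigma}\big(A''+\varrho^{-1}A'-\sigma^2\varrho^{-2}A\big)=-\varrho^{1-\sigma}\iint\mu\phi\,\Theta\,\eta''\,d\vartheta\,dx_3.$$

By the Cauchy–Schwarz inequality, $\|V'\|_{L^1(0,\varrho_1)}\le c\|\phi\|_{L^2(D)}$. Hence $k(\phi):=V(0+)$ exists and is a continuous linear functional of $\phi\in H^1(D)$. It vanishes on constants, so it is continuous with respect to $\|\nabla\phi\|_{L^2(D)}$. Moreover, $k(\phi_*)=2\sigma\int\mu\Theta^2d\vartheta>0$. By Lemma 2.4, there is $v\in U$ such that $b:=\operatorname{curl}S'(0)v$ equals $\mu\nabla\phi$ in $D$ with $k(\phi)\ne0$.

The Poincaré inequality in $\vartheta$ gives $|V(\varrho)|\le c\varrho^{1-\sigma}\iint|\nabla\phi|\,d\vartheta\,dx_3$. Therefore

$$\int_{D\cap\{\varrho<\epsilon\}}|b|\,dx\ge c\epsilon^{1+\sigma}\quad\text{for small }\epsilon>0.\tag{5.3}$$

If the assertion were false, Theorem 5.1 would give $b\in L^q(\Omega_s)$ for $2\le q<3$. As in (2.6), the field $b-\beta_v-(1-\hat\nu(0))\mathbb P(\chi_{\Omega_s}b)$ is harmonic in $\Omega$, so $b\in L^q(D)$ as well. The integral in (5.3) would then be at most $c\epsilon^{2-2/q}$. For $q$ close to $3$ this is impossible, because $\sigma<1/3$. ∎

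*Remark 5.3.* The material law of the numerical experiment in [16, section 6] has $\mu_s=10^3$. Theorem 5.2 therefore applies to it once the iron block is replaced by two cubes with a common edge. We do not claim uniqueness for $\mu_s\le7+4\sqrt3$.

## Appendix.

*Proof of Lemma 2.3.* Choose $\varrho_0$ so small that all balls under consideration lie in $\mathcal O$.

(a) In $D_\varrho$ there is no current, so $F(\cdot,B(u))=\nabla\psi$. Inverting $F(x,\cdot)$ turns $\operatorname{div}B(u)=0$ into a scalar quasilinear equation for $\psi$. We rescale to $\varrho=1$ and cover $D_{1/2}$ by a bounded number of charts, with uniform $C^2$ bounds, in which the interface is either absent or equal to $\{x_3=0\}$. In each chart, the equation reads $\operatorname{div}\mathcal A(x,\nabla\psi)=0$. Here $\partial_p\mathcal A$ is bounded and uniformly elliptic, and $|\partial_x\mathcal A(x,p)|\le c|p|$ on either side of the interface.

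A difference quotient $v$ of $\psi$ in the direction $x_1$ or $x_2$ solves $\operatorname{div}(a\nabla v+g)=0$, with $a$ bounded and uniformly elliptic and $|g|\le c|\nabla\psi|$. Put $A=\|\nabla\psi\|_{L^4(D_1)}$. The De Giorgi–Nash estimate [6, Theorem 8.24] bounds $v$ locally in $C^\alpha$ by $cA$, for some $\alpha\le1/4$. Caccioppoli's inequality then gives

$$\int_{D_\ell}|\nabla\partial_1\psi|^2+|\nabla\partial_2\psi|^2\,dx\le cA^2\ell^{1+2\alpha}$$

on all small balls $D_\ell$ in the interior of the chart. Off the interface, $\psi\in H^2_{\rm loc}$, and the equation yields the same bound for $\partial_3^2\psi$. Morrey's lemma, applied on each side, proves the first assertion. The second follows from (2.4) and (2.7).

(b) Let $x\in\Omega_s$ and $\varrho=\frac12\varrho_0(2+\|u\|)^{-1/\alpha}$. By (a) and (2.4), the oscillation of $E(u)$ on $D_\varrho(x)\cap\Omega_s$ is bounded. This set fills a fixed fraction of the ball, so (2.7) gives the claim.

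(c) We have $b=a\nabla\phi$ and $\operatorname{div}(a\nabla\phi)=0$ with $a=F'(\cdot,B(u))^{-1}$. After rescaling, $a$ is symmetric, uniformly elliptic, and bounded in $C^\alpha$ on both sides of a $C^2$ interface. For such equations, the interior $L^\infty$ norm of $\nabla\phi$ is controlled by the oscillation of $\phi$ on a larger interior ball [9, Theorem 1.1]. Local boundedness and the Poincaré inequality control this oscillation by $\|\nabla\phi\|_{L^2}$. ∎

*Proof of Lemma 2.4.* Let $g\in L^2(D)$, extended by zero, be orthogonal to all $b_v$. Let $p\in Z$ solve

$$(\mu^{-1}\operatorname{curl}p,\operatorname{curl}\varphi)=(g,\operatorname{curl}\varphi)\quad\forall\varphi\in H_0(\operatorname{curl}).$$

Then $(p,v)=(g,b_v)=0$ for all $v\in U$. Taking for $v$ the curls of test fields in $\Omega_c$, we get $\operatorname{curl}p=0$ in $\Omega_c$.

If $\mu_s\ne1$, the field $\operatorname{curl}p$ is harmonic in the connected set $\Omega\setminus(\overline{\Omega_s}\cup\overline D)$ and therefore vanishes there. In either case, $\mu^{-1}\operatorname{curl}p=\mu_s^{-1}\operatorname{curl}p$ a.e. in $\Omega\setminus\overline D$. Hence $\operatorname{curl}p$ is harmonic in this connected set, and it vanishes outside $\overline D$.

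The field $\mu^{-1}\operatorname{curl}p-g$ is thus curl-free and supported in $\overline D$, so it equals $\nabla\eta$ with $\eta\in H_0^1(D)$. Extending $\phi$ to an element of $H_0^1(\Omega)$, we obtain

$$(g,\mu\nabla\phi)_{L^2(D)}=(\operatorname{curl}p,\nabla\phi)-(\nabla\eta,\mu\nabla\phi)_{L^2(D)}=0.$$

The assertion follows from the projection theorem. ∎
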